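\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{When Is ``Sail Fast, Then Wait'' the Only Equilibrium?\\ Information and Fuel Savings in First-come, First-served Port Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kitadai et al.\ explained ``Sail Fast, Then Wait'' (SFTW) as the unique \emph{symmetric} equilibrium of a single-berth queueing game in which vessels privately know their earliest arrival times and care only about when they are served.
We remove the symmetry restriction and determine how far the conclusion extends.
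For the same preferences, any number of berths and any prior with a density, we find all equilibria under every information structure.
SFTW is the only one, mixed and correlated equilibria included, if and only if no vessel is ever certain of a positive margin during which it would wait anyway and cannot be overtaken.
We then let each hour of slow steaming save fuel worth up to $c$ hours, assuming one berth, a constant service time, bounded delays and i.i.d.\ earliest arrival times.
Under private information, SFTW remains the only equilibrium up to an explicit bound on $c$.
This bound tends to the best possible value $1$ when many vessels call and the load varies slowly below capacity.
Finally, for uniformly distributed earliest arrival times and load $\rho<1$, the threshold on $c$ for the average equilibrium delay to vanish with many vessels is $1$ under private information, $\rho$ when vessels observe those ahead, and $0$ under complete information.
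\end{abstract}

\section{Introduction}
A bulk carrier that reaches the waters off Port Hedland waits about one hundred hours, on average, before it berths~\cite{Kitadai}.
Had it spent those hours at sea, it could have loaded the same cargo at the same time and burned less fuel.
The habit of hurrying towards a queue is known as ``Sail Fast, Then Wait'' (SFTW), and it is closely tied to First-Come, First-Served (FCFS) berthing~\cite{Alvarez}.

Kitadai et al.~\cite{Kitadai} gave this habit a game-theoretic explanation.
Each vessel has a type, its earliest feasible arrival time, and wishes to be served as soon as possible at a single berth.
Their main result, Theorem~4.6, says that if types are private and have a positive joint density, then arriving at one's type is the unique symmetric Bayesian Nash equilibrium in pure strategies.
Their Theorem~4.5 shows that slower equilibria appear when all types are public.

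Three questions remain.
Vessels are not alike, so asymmetric or correlated behaviour might sustain slow steaming.
Actual information lies between the two extremes, so one needs to know which information matters.
Most importantly, the vessels of that model gain nothing by slowing down.
Full speed is weakly dominant for them, and it is not clear that the conclusion survives a fuel bill.

This paper addresses the three questions with the following results.
\begin{enumerate}
\item \textbf{Arbitrary Information:} When vessels care only about berthing times and types have a density, we describe all equilibria for every information structure, with several berths and unequal service times.
This gives a necessary and sufficient condition for SFTW to be the only equilibrium (Theorem~\ref{thm:info}).
The condition holds in the setting of~\cite{Kitadai}, and it still holds if types are shared with arbitrarily small Gaussian errors.

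\item \textbf{Fuel Savings:} For one berth, a constant service time, bounded delays and private i.i.d.\ types, SFTW is an equilibrium whenever the marginal fuel saving is at most an explicit number $c^*$, which is optimal under full support.
Below $c^*-\varepsilon$, with $\varepsilon$ explicit, no other equilibrium exists, even an asymmetric or correlated one (Theorem~\ref{thm:fuel}).
An example shows that $\varepsilon$ cannot be dropped in general.

\item \textbf{Value of Information:} In the fuel model with many vessels, uniform types and load $\rho<1$, we find the exact threshold for vanishing average delay under three information regimes (Theorem~\ref{thm:three}).
Revealing the vessels ahead lowers it only from $1$ to $\rho$.
Revealing those behind as well lowers it to $0$.
\end{enumerate}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the game.
Section~\ref{sec:analysis} contains the uniqueness theorems, and Section~\ref{sec:eval} applies them to information sharing.
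Sections~\ref{sec:disc} and~\ref{sec:concl} give limitations and conclusions.
The longer proofs are in the appendices.

\section{Literature Review}\label{sec:lit}
The choice of arrival time at a bottleneck was studied by Vickrey~\cite{Vickrey} for a fluid of users and by Glazer and Hassin~\cite{Glazer} for discrete customers; see~\cite{Haviv} for a survey.
For identical customers with waiting and tardiness costs, Juneja and Shimkin~\cite{Juneja} proved uniqueness without assuming symmetry when service is exponential.
Breinbjerg~\cite{Breinbjerg} treated symmetric equilibria for general service times.
Symmetry is a real restriction in this class, as asymmetric equilibria can exist even with two identical customers~\cite[Example~2]{Haviv}.
These models have no privately known bound on the arrival time.

The closest work is that of Kitadai et al.~\cite{Kitadai}, and we know of no later strengthening of their uniqueness theorem.
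The game, the notion of slack and the single-berth versions of Lemmas~\ref{lem:mono} and~\ref{lem:expost} are theirs.

Our treatment of fuel draws on several established ideas.
Adding the players' deviation inequalities to exclude correlated equilibria is familiar from concave games~\cite{Ui}, and allowing arbitrary information follows Bergemann and Morris~\cite{Bergemann}.
Monotonicity of costs in the distribution of actions is a standard route to uniqueness~\cite{Lasry} and has been used for deterministic bottlenecks~\cite{Mounce}.
We prove the version that we need for a stochastic queue.
Since it applies only to symmetric play, we combine it with a replacement argument in the style of Lindeberg.
The limits with many vessels use a theorem of Daniels~\cite{Daniels}.

\section{Model}\label{sec:model}
The vessels are $N=\{1,\dots,n\}$, with $n\ge2$.
The port has $m\ge1$ identical berths, all free at time $0$.
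Vessel $i$ has a type $t_i\ge0$ and a service time $\gamma_i>0$.
These are random variables under a common prior $P$.
Throughout, we assume that $t=(t_1,\dots,t_n)$ has a Lebesgue density conditionally on the service times.

Vessel $i$ chooses an arrival time $s_i\ge t_i$, and its \emph{delay} is $d_i=s_i-t_i$.
Vessels are ordered by arrival.
Ties are broken by a priority list $g$, drawn uniformly after all choices are made.
The vessel in position $k$ berths at the later of its arrival time and $R_k$.
Here $R_k=0$ for $k\le m$, and otherwise $R_k$ is the $m$-th largest completion time among the first $k-1$ vessels.
We write $B_i^g(s)$ for the berthing time of vessel $i$ and $B_i(s)$ for its average over $g$.

The information of vessel $i$ is any $\sigma$-field $\F_i$ for which $t_i$ is measurable.
A \emph{strategy} is an $\F_i$-measurable arrival time.
Mixed and correlated play are included by letting vessel $i$ observe the component $z_i$ of a \emph{device} $z=(z_1,\dots,z_n)$.
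The device is independent of types, service times and other signals, but its components may be dependent.
We name three information structures, each with an arbitrary device.
\begin{itemize}
\item \emph{Private information}: vessel $i$ observes $t_i$ and $z_i$.
\item \emph{Queue information}: it also observes the identities and types of all vessels $j$ with $t_j<t_i$.
\item \emph{Complete information}: it also observes all types and service times.
\end{itemize}

We consider two kinds of preferences.
\begin{enumerate}
\item In the \emph{time model}, the utility $u_i$ is a strictly decreasing function of $B_i(s)$.
With $m=1$ and $\gamma_i\equiv\gamma$, these are the preferences of~\cite{Kitadai}.
\item In the \emph{fuel model}, $m=1$ and $\gamma_i\equiv\gamma$ is constant.
A minimum speed imposes $d_i\le L$ for a constant $L>0$, and
\[
u_i=-B_i(s)+\phi_i(t_i,d_i),\qquad 0\le\phi_i(t,d)\le c\,d .
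\]
The measurable function $\phi_i$ is the fuel saving, expressed in units of time.
We say that it \emph{has slope $c$} if $\phi_i(t,d)/d\to c$ as $d\downarrow0$, for every $t$.
For example, the cubic fuel law on a voyage of minimum duration $\tau$ gives $\phi(d)=\frac{c\tau}{2}\bigl(1-(1+d/\tau)^{-2}\bigr)$.
\end{enumerate}

A strategy profile $s$ is an \emph{equilibrium} if no vessel has a strategy $s_i'$ whose gain $u_i(s_i',s_{-i})-u_i(s)$ has positive expectation.
Profiles that agree almost surely (a.s.) are identified.
\emph{SFTW} is the profile $s=t$.

\section{Equilibrium Analysis}\label{sec:analysis}

\subsection{Complete Information Game}
We begin with two facts about a fixed realisation of types and service times.

\begin{lem}\label{lem:mono}
For fixed $s_{-i}$ and $g$, the berthing time $B_i^g(x,s_{-i})$ is nondecreasing in $x$.
\end{lem}

\begin{proof}
The vessels ahead of $i$ form an initial segment of the order of its rivals, and this segment grows with $x$.
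Their completion times do not depend on $x$.
The $m$-th largest of these times therefore cannot decrease.
\end{proof}

\begin{dfn}
Let $b_i=B_i(t)$ be the berthing time under SFTW.
Let $t_i^+$ be the smallest type exceeding $t_i$, or $\infty$ if there is none.
The \emph{safe set} and the \emph{slack} of vessel $i$ are
\[
\Theta_i=[t_i,b_i]\cap[t_i,t_i^+),\qquad \delta_i=\min\{b_i,t_i^+\}-t_i .
\]
\end{dfn}

\begin{lem}\label{lem:expost}
For almost every realisation and every choice of arrival times $s\ge t$, the following are equivalent:
(i) $B_i(s)=B_i(t_i,s_{-i})$ for all $i$;
(ii) $s_i\in\Theta_i$ for all $i$.
In that case $B_i(s)=b_i$ for all $i$.
\end{lem}

By Lemma~\ref{lem:mono}, condition (i) says that $s$ is a Nash equilibrium of the time model at that realisation.
The lemma thus extends~\cite[Theorem~4.5]{Kitadai}, for generic types, to several berths and unequal service times.
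What matters below is that $\Theta_i$ does not depend on anyone's strategy.
Appendix~\ref{app:expost} has the proof.

\subsection{Incomplete Information Game}
A vessel that does not know its slack may still know a lower bound for it.

\begin{dfn}
The \emph{certain slack} of vessel $i$ is
\[
\underline\delta_i=\sup\{r\in\mathbb{Q}_{\ge0}: P(\delta_i<r\mid\F_i)=0\}.
\]
\end{dfn}

\begin{thm}\label{thm:info}
Consider the time model with any information structure.
\begin{enumerate}[label=(\alph*)]
\item A strategy profile is an equilibrium if and only if $s_i\in\Theta_i$ a.s.\ for every $i$.
\item Every equilibrium satisfies $d_i\le\underline\delta_i$ and $B_i(s)=b_i$ a.s.
Conversely, $(t_i+\lambda\underline\delta_i)_{i\in N}$ is an equilibrium for every $\lambda\in[0,1)$.
\item SFTW is the only equilibrium if and only if $\underline\delta_i=0$ a.s.\ for every $i$.
\end{enumerate}
\end{thm}

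A rival whose type lies in $(t_i,s_i)$ need not overtake vessel $i$, because it may be delaying too.
In that case, however, the rival regrets its own choice.
Full speed is weakly dominant, so no regret can be offset by a gain elsewhere, and symmetry plays no role.
Appendix~\ref{app:info} proves the theorem and the following consequence.

\begin{cor}\label{cor:noise}
In the time model, let the service times be constants and let $t$ have an almost everywhere positive density on $\mathbb{R}_{\ge0}^n$.
\begin{enumerate}[label=(\alph*)]
\item Under private information, SFTW is the only equilibrium.
This remains true if each vessel also observes a signal $y_i$ whose conditional density $q_i(y_i\mid t)$ is everywhere positive.
\item Under queue information, in every equilibrium a.s.\ no vessel delays, except possibly the one with the largest type.
\end{enumerate}
\end{cor}

The first sentence of (a), restricted to one berth, equal service times and symmetric pure strategies, is~\cite[Theorem~4.6]{Kitadai}.

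\subsection{Incomplete Information Game with Fuel Savings}
In the fuel model full speed is no longer dominant, and a different argument is needed.
The \emph{loss} of vessel $i$ is the berthing time that it gives up by delaying,
\[
\ell_i=B_i(s)-B_i(t_i,s_{-i})\ge0 .
\]
Since a vessel can always deviate to full speed, every equilibrium satisfies
\begin{equation}\label{eq:dev}
\E\ell_i\le c\,\E d_i\qquad(i\in N).
\end{equation}
We shall bound the total loss from below, for every strategy profile.

Call the berth \emph{idle at $u$} if all vessels that arrived by $u$ have completed service by $u$.
Let $h_i(u)$ indicate that it would be idle at $u$ if only the rivals of $i$ called, at the times $s_{-i}$.
Let $\chi(v)$ equal $1$, $\frac12$ or $0$ according as $v>0$, $v=0$ or $v<0$.
Until vessel $i$ berths, the berth is either idle or serving a vessel ahead of it.
Hence
\begin{equation}\label{eq:B}
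B_i(x,s_{-i})=\int_0^x h_i(u)\,du+\gamma\sum_{j\ne i}\chi(x-s_j).
\end{equation}

\begin{lem}\label{lem:identity}
Let $K_i=\sum_{j\ne i}[\chi(s_i-t_j)-\chi(t_i-t_j)]$ count the rival types between $t_i$ and $s_i$.
In the fuel model, for all $s\ge t$,
\[
\sum_i\ell_i=\sum_i\Bigl(\int_{t_i}^{s_i}h_i(u)\,du+\gamma K_i\Bigr).
\]
\end{lem}

\begin{proof}
By~\eqref{eq:B}, the pair $\{i,j\}$ contributes $\gamma[1-\chi(t_i-s_j)-\chi(t_j-s_i)]$ to the left side, apart from the integrals.
It contributes $\gamma[\chi(s_i-t_j)+\chi(s_j-t_i)-1]$ to the right side.
These agree because $\chi(v)+\chi(-v)=1$.
\end{proof}

In total, therefore, the vessels lose as many places as they would if each faced rivals at full speed.

Now let the types be i.i.d.\ with distribution function $F$ and density $f$.
For a distribution function $G$, let $p^G(u)$ be the probability that the berth is idle at $u$ when $n-1$ vessels arrive independently with law $G$.
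Define
\begin{align*}
\kappa(u)&=p^F(u)+(n-1)\gamma f(u), & c^*&=\essinf_{u\ge0}\kappa(u),\\
\omega&=\sup_u\,[F(u)-F(u-L)], & \varepsilon&=2\omega+2(n-2)\omega^2 .
\end{align*}
By~\eqref{eq:B}, a vessel that arrives at $x$ against SFTW has expected berthing time $\int_0^x\kappa$.
So $1-c^*$ is the steepest rate at which its expected wait falls.

\begin{lem}\label{lem:key}
In the fuel model with i.i.d.\ types and private information, every strategy profile satisfies
\[
\sum_i\E\ell_i\ \ge\ \sum_i\E\int_{t_i}^{s_i}\bigl(\kappa(u)-\varepsilon\bigr)\,du .
\]
If the pairs $(t_i,s_i)$ are i.i.d., the same holds with $\varepsilon$ replaced by $0$.
\end{lem}

The difficulty is that one vessel's delay can keep the berth busy later, which makes another vessel's delay cheaper.
Appendix~\ref{app:key} shows that, up to $\varepsilon$, this is outweighed by the idle time that the delays create.
We can now state the second main result.

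\begin{thm}\label{thm:fuel}
Consider the fuel model with i.i.d.\ types and private information, and put
\[
c_0=\inf_{u\ge0}\bigl(1-F(u)+F(u-L-(n-1)\gamma)\bigr)^{n-1}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $c\le c^*$, SFTW is an equilibrium.
\item If $c<\max\{c^*-\varepsilon,\,c_0\}$, it is the only equilibrium, for every device.
If $c<c^*$, it is the only equilibrium in which the pairs $(t_i,s_i)$ are i.i.d.
\item Suppose that $f>0$ almost everywhere on $\mathbb{R}_{\ge0}$.
Then $0<c_0\le c^*\le1$.
If $c>c^*$ and some $\phi_i$ has slope $c$, SFTW is not an equilibrium.
\end{enumerate}
\end{thm}

The bounds in (b) and (c) meet when many vessels call over a long period.

\begin{cor}\label{cor:large}
Fix $\gamma$, $L$ and a positive, uniformly continuous density $f_*$ on $\mathbb{R}_{\ge0}$ with $\gamma\sup f_*<1$.
In Theorem~\ref{thm:fuel}, let $f(u)=f_*(u/n)/n$.
For every $c<1$ and all sufficiently large $n$, SFTW is the only equilibrium.
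If some $\phi_i$ has slope $c>1$, SFTW is not an equilibrium for any $n$.
\end{cor}

A vessel bound for an empty port has the same threshold $1$.
In this limit the prospect of a long wait does nothing to trigger slow steaming.
Both proofs are in Appendix~\ref{app:fuel}.

\subsection{Illustrative Example}\label{subsec:example}
We show that $c<c^*$ alone does not exclude asymmetric equilibria.
Take $n=2$, $\gamma=1$, $L=3$ and $f(u)=(10-u)/50$ on $[0,10]$.
Then $\kappa(u)=1-F(u)+F(u-1)+f(u)$ equals $0.99$ on $[1,10]$ and is larger elsewhere, so $c^*=0.99$.

Fix a small $\alpha>0$.
A triple $(q,a,b)$ means that types of total probability $q\alpha$, lying immediately before $a$, arrive at $b$.
All other types sail at full speed.
Consider the profile
\begin{align*}
\text{vessel 1:}&\quad(6,\,2,\,4),\quad(1,\,4.25,\,4.5),\quad(3,\,4.25,\,5.25),\\
\text{vessel 2:}&\quad(1,\,4,\,5),\quad(1,\,4.5,\,5),\quad(3,\,5.25,\,6.25).
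\end{align*}
The two triples with $a=4.25$ divide one interval of probability $4\alpha$.

Put $\psi(v)=\chi(v)\max\{1-v,0\}$ and $M_j(x)=\E[\psi(x-t_j)-\psi(x-s_j)]$.
Against vessel $j$, arrival at $x\in[1,10]$ gives expected berthing time
\[
x+\E\psi(x-s_j)=\text{const}+c^*x-M_j(x).
\]
On each of the short intervals of delaying types of vessel $j$, the function $M_j$ rises with slope $f-O(\alpha)$.
Elsewhere $M_j/\alpha$ is within $O(\alpha)$ of a piecewise linear function.
The table lists its breakpoints in the relevant range, and $M_2$ vanishes before its first rise.
\begin{center}\small
\begin{tabular}{ccccccccc}
\toprule
$x$&$3$&$4$&$4.25$&$4.5$&$5$&$5.25$&$5.5$&$6.25$\\
\midrule
$M_1/\alpha$&$0$&$0\to-6$&$-4.5\to-0.5$&$0\to-1$&$0.5$&$-0.25\to-3.25$&$-2.25$&$0$\\
$M_2/\alpha$&$0$&$0\to1$&$0.75$&$0.5\to1.5$&$0.5\to-1.5$&$-1.25\to1.75$&&\\
\bottomrule
\end{tabular}
\end{center}
An upward step is complete at the listed time.
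At a downward step the value is the midpoint.

For each of the six triples, the rival's function has positive left slope at $b$.
Its value at $b$ also strictly exceeds all its values and one-sided limits at earlier times, from just before $a$ onwards.
So, for small $\alpha$, there is $\beta\in(0,c^*)$ such that $M_j(b)-M_j(x)\ge\beta(b-x)$ whenever $x$ lies between a delaying type and its arrival time $b$.

Set $c=c^*-\beta$.
Give each delaying type the saving $\phi_i(t,d)=c\min\{d,b-t\}$, and give the other types no saving.
For a delaying type, $b$ is optimal in $[t,b]$ by the last inequality, and later times are no better by Lemma~\ref{lem:mono}.
For the other types full speed is optimal.
This is a second equilibrium with $c<c^*$.

\section{Evaluation of Information Sharing}\label{sec:eval}

\subsection{A Ceiling on Slack}
In the time model, better information enlarges the equilibrium set by Theorem~\ref{thm:info}(a).
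The gain is limited, however long the queue is.

\begin{cor}\label{cor:ceiling}
In the time model, every equilibrium under every information structure satisfies $\sum_i d_i\le\frac1m\sum_i\gamma_i$ a.s.
\end{cor}

\begin{proof}
The intervals $[t_i,s_i)$ are disjoint because $s_i<t_i^+$.
Under SFTW, vessel $i$ waits throughout $[t_i,s_i)\subseteq[t_i,b_i)$, so all $m$ berths are then occupied.
The total occupied time is $\sum_i\gamma_i$.
\end{proof}

For the Port Hedland calibration of~\cite{Kitadai}, with $m=1$ and $\gamma=3.97$ hours, the average delay in the time model is therefore at most $3.97$ hours per voyage.
This helps to explain why those authors found only $1.54$ hours of slack.

\subsection{The Value of Information with Fuel Savings}
Fix $\gamma$, $L$, a load $\rho\in(0,1)$ and a common saving $\phi(d)$ of slope $c>0$.
Let the types be i.i.d.\ uniform on $[0,T]$, where $T=(n-1)\gamma/\rho$.
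The last few vessels may delay merely because nobody follows them.
We therefore study the \emph{average delay} $\bar d_n=\frac1n\sum_i\E d_i$.

\begin{dfn}
A sequence of profiles, indexed by $n$, is an \emph{asymptotic equilibrium} if no vessel can gain more than $\eta_n$ in expectation by deviating, where $\eta_n\to0$.
\end{dfn}

Every sequence of exact equilibria is an asymptotic equilibrium.

\begin{thm}\label{thm:three}
In this setting, let $\hat c=1$ under private information, $\hat c=\rho$ under queue information, and $\hat c=0$ under complete information.
\begin{enumerate}[label=(\alph*)]
\item If $c<\hat c$, SFTW is an asymptotic equilibrium, and every asymptotic equilibrium has $\bar d_n\to0$.
\item If $c>\hat c$, every asymptotic equilibrium has $\liminf_n\bar d_n>0$.
In particular, SFTW is not one.
\end{enumerate}
\end{thm}

An hour of delay costs an uninformed vessel about $1-\rho$ hours of idle berth time and $\rho$ hours of work by rivals that overtake it.
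Seeing the vessels ahead lets it avoid the first cost.
Avoiding the second requires seeing those behind.
The proof is in Appendix~\ref{app:three}.

\section{Discussion}\label{sec:disc}
The results refine the case for transparency made in~\cite{Kitadai}.
In the time model a vessel needs a guarantee.
Telling it the single number $\delta_i$ supports as much delay as complete information, whereas under a full-support prior an estimate with Gaussian error supports none.
In the fuel model, information about the vessels ahead moves the threshold by $1-\rho$, which is small precisely at congested ports.

Our analysis of fuel is narrower than that of the time model.
It assumes one berth, a constant service time, i.i.d.\ types and a linear value of time.
Above the thresholds we neither construct equilibria nor prove that they exist.
The example in Section~\ref{subsec:example} uses savings that depend on the vessel and its type, and we do not know whether $\varepsilon$ can be dropped when all vessels share one concave saving $\phi(d)$.
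As in~\cite{Kitadai}, arrival times are chosen once and are then met exactly.

\section{Conclusion}\label{sec:concl}
The uniqueness of SFTW does not depend on symmetry.
When vessels care only about berthing times, it holds exactly when no vessel has positive certain slack.
At a single berth with private i.i.d.\ types, it also withstands fuel savings up to an explicit bound.
With many vessels and a slowly varying load below capacity, that bound approaches the full value of time.

\appendix

\section{Proof of Lemma~\ref{lem:expost}}\label{app:expost}
\begin{proof}
The types are a.s.\ distinct.
We claim that the completion times under SFTW are too.
A vessel starts either at its type or when its predecessor on the same berth leaves.
Its completion time is therefore $t_r$ plus a sum of service times, for some vessel $r$ served at that berth.
Two vessels with equal completion times use different berths.
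Equality thus forces some $t_r-t_{r'}$ with $r\ne r'$ into a finite set determined by the service times, and this has probability zero.
Fix a realisation outside these null events, and relabel so that $t_1<\dots<t_n$.

Suppose that $s_k\in\Theta_k$ for all $k<i$.
Since $s_k<t_{k+1}$, vessels $1,\dots,i-1$ take the first $i-1$ positions in this order, whatever the others choose.
By induction on $k$, the time $R_k$ is the same as under SFTW and vessel $k$ berths at $b_k$, because $t_k\le s_k\le b_k=\max\{t_k,R_k\}$.
If vessel $i$ arrives at $t_i$, it takes position $i$.
Hence
\begin{equation}\label{eq:prefix}
B_k^g(s)=b_k\quad(k<i),\qquad B_i^g(t_i,s_{-i})=b_i\qquad\text{for every }g.
\end{equation}
The first assertion also holds for $i=n+1$.
This proves that (ii) implies (i) and $B_i(s)=b_i$.

Now assume (i).
By Lemma~\ref{lem:mono}, equality of the averages gives
\begin{equation}\label{eq:eachg}
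B_j^g(s)=B_j^g(t_j,s_{-j})\qquad\text{for all }j\text{ and }g.
\end{equation}
We prove $s_i\in\Theta_i$ by induction on $i$.
By~\eqref{eq:prefix} and~\eqref{eq:eachg}, $B_i^g(s)=b_i$ for every $g$, so $s_i\le b_i$.

Suppose that $i<n$ and $s_i\ge t_{i+1}$.
Then $b_i>t_i$, so $b_i=R_i$ and $i>m$.
The completion times of vessels $1,\dots,i-1$ are distinct, so exactly $m-1$ of them exceed $b_i$.
The vessel in position $i$ also completes after $b_i$.
Thus $R_{i+1}>b_i$, and all vessels in later positions berth strictly after $b_i$.
It follows that vessel $i$ has position $i$ and that $B_{i+1}^g(s)>b_i$, for every $g$.

Choose $g$ giving top priority to vessel $i+1$.
By arriving at $t_{i+1}\le s_i$, that vessel would take position $i$ and berth at $\max\{t_{i+1},R_i\}=b_i$.
This contradicts~\eqref{eq:eachg}.
Hence $s_i<t_i^+$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:info} and Corollary~\ref{cor:noise}}\label{app:info}
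\begin{proof}[Proof of Theorem~\ref{thm:info}]
(a) By Lemma~\ref{lem:mono}, the gain from deviating to $t_i$ is nonnegative at every realisation.
In equilibrium it must vanish a.s.
Since utility is strictly decreasing, condition (i) of Lemma~\ref{lem:expost} then holds a.s.
Conversely, if (i) holds a.s., Lemma~\ref{lem:mono} shows that the gain from any deviation is a.s.\ nonpositive.
Lemma~\ref{lem:expost} now gives (a).

(b) Let $s$ be an equilibrium.
Then $B_i(s)=b_i$ and $d_i\le\delta_i$ a.s.
For rational $r\ge0$, the event $\{d_i\ge r\}$ belongs to $\F_i$, and $\delta_i\ge r$ a.s.\ on it.
So $P(\delta_i<r\mid\F_i)=0$ a.s.\ on this event.
Taking the supremum over $r$ gives $d_i\le\underline\delta_i$.

Conversely, $\delta_i\ge r$ a.s.\ on the event $\{P(\delta_i<r\mid\F_i)=0\}$.
Hence $\underline\delta_i\le\delta_i$ a.s.
For $\lambda\in[0,1)$, the time $t_i+\lambda\underline\delta_i$ is therefore $\F_i$-measurable and a.s.\ in $\Theta_i$, and (a) applies.

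(c) This follows from the two halves of (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Let $p$ be the density of $t$.
In (a), the conditional density of $t_{-i}$ given $\F_i$ is proportional to $p(t)q_i(y_i\mid t)$, with $q_i\equiv1$ if there is no signal.
It is positive almost everywhere.
For each $r>0$, some rival type thus lies in $(t_i,t_i+r)$ with positive conditional probability, and then $\delta_i<r$.
So $\underline\delta_i=0$.

In (b), on the event that $t_i$ is not the largest type, the unobserved types have an almost everywhere positive conditional density on a product of copies of $(t_i,\infty)$.
The same argument gives $\underline\delta_i=0$ on this event.
Apply Theorem~\ref{thm:info}(b).
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
\begin{proof}
We identify distribution functions with their measures.

\emph{Step 1: adding one or two vessels.}
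Fix a finite list $\xi$ of arrival times.
Let $h_\xi(u)$ indicate that the berth is idle at $u$, and put $I(u)=\int_0^u h_\xi$.
Define $\tau(y)=\max\{x\ge0:I(x)\le y\}$ for $y\ge0$, and $\tau(y)=-\infty$ for $y<0$.
For a given $u$, set
\[
J_1=\bigl(\tau(I(u)-\gamma),\,u\bigr],\qquad J_2=\bigl(\tau(I(u)-2\gamma),\,\tau(I(u)-\gamma)\bigr].
\]
The idle periods do not depend on the order in which work is done, even if interruptions are allowed.
We may therefore serve any added vessels only during the idle time of $\xi$.
The enlarged system is idle at $u$ exactly when $h_\xi(u)=1$ and, for each added arrival $x\le u$, the time $I(u)-I(x)$ is at least $\gamma$ times the number of added arrivals in $[x,u]$.
Consequently
\begin{align*}
h_{\xi,x}(u)&=h_\xi(u)\,\one\{x\notin J_1\},\\
h_{\xi,x,x'}(u)&=h_\xi(u)\bigl(\one\{x\notin J_1\}\one\{x'\notin J_1\}-\one\{x\in J_2\}\one\{x'\in J_2\}\bigr).
\end{align*}
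If $\mu$ is a difference of two probability measures, it follows that
\begin{align}
\int h_{\xi,x}(u)\,\mu(dx)&=-h_\xi(u)\,\mu(J_1),\label{eq:first}\\
\iint h_{\xi,x,x'}(u)\,\mu(dx)\mu(dx')&=h_\xi(u)\bigl(\mu(J_1)^2-\mu(J_2)^2\bigr).\label{eq:second}
\end{align}

\emph{Step 2: identical arrival laws.}
Let $G\le F$ be a distribution function such that $D=F-G$ is integrable.
We claim that
\begin{equation}\label{eq:monotone}
\int_0^\infty D(u)\bigl(p^G(u)-p^F(u)\bigr)\,du\ge0 .
\end{equation}
For $\theta\in[0,1]$ put $G_\theta=F-\theta D$, and let $\xi$ consist of $n-2$ independent arrivals with law $G_\theta$.
The idle probability is symmetric and multilinear in the arrival laws.
So~\eqref{eq:first} gives
\[
\partial_\theta\,p^{G_\theta}(u)=(n-1)\,\E\Bigl[h_\xi(u)\bigl(D(u)-D(\tau(I(u)-\gamma))\bigr)\Bigr],
\]
where $D(-\infty)=0$.

Fix $\xi$ and put $a(y)=D(\tau(y))$, which vanishes for $y<0$.
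The idle set is a finite union of intervals that are closed on the left and open on the right.
The map $I$ translates these intervals onto a partition of $[0,\infty)$, with inverse $\tau$.
Thus $\int a^2\le\int D^2<\infty$, and
\[
\int_0^\infty h_\xi(u)D(u)\bigl(D(u)-D(\tau(I(u)-\gamma))\bigr)\,du=\int_0^\infty a(y)\bigl(a(y)-a(y-\gamma)\bigr)\,dy .
\]
The right side is nonnegative by the Cauchy--Schwarz inequality.
Averaging over $\xi$ and integrating over $\theta$ proves~\eqref{eq:monotone}.
Fubini's theorem applies because $D$ is bounded and integrable.

\emph{Step 3: different arrival laws.}
Let $G_1,\dots,G_n$ be distribution functions with $F-\omega\le G_j\le F$, and let $\bar G$ be their average.
Let $p_i(u)$ be the idle probability for independent arrivals with laws $(G_j)_{j\ne i}$.
We claim that
\begin{equation}\label{eq:replace}
|p_i(u)-p^{\bar G}(u)|\le\varepsilon .
\end{equation}
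Relabel so that $i=n$.
Write $\bar G_k=\frac1k\sum_{j\le k}G_j$ and $\mu_k=G_{k+1}-\bar G_k$, so that $\bar G_{k+1}=\bar G_k+\mu_k/(k+1)$.
The distribution function of $\mu_k$ has absolute value at most $\omega$.
Hence $|\mu_k(J)|\le2\omega$ for every interval $J$.

For $k=1,\dots,n-2$ in turn, replace the laws $(\bar G_k,\dots,\bar G_k,G_{k+1})$ of the first $k+1$ vessels by $k+1$ copies of $\bar G_{k+1}$.
Let $\Phi(r)$, for $r\in[0,1]$, be the idle probability at $u$ when each of these vessels has law $\bar G_k+r\mu_k$ and the others keep their laws.
By symmetry and multilinearity, the probability before the replacement is $\Phi(0)+\Phi'(0)/(k+1)$.
After it, the probability is $\Phi(1/(k+1))$.
By~\eqref{eq:second}, $|\Phi''|\le4k(k+1)\omega^2$.
Taylor's theorem bounds the change by $2\omega^2$.

All $n-1$ vessels now have law $\bar G_{n-1}$.
Move this common law along $\bar G_{n-1}+r\mu_{n-1}$, from $r=0$ to $r=1/n$, where it equals $\bar G$.
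By~\eqref{eq:first}, the derivative of the idle probability has absolute value at most $2(n-1)\omega$.
This last change is therefore at most $2\omega$, and~\eqref{eq:replace} follows.

\emph{Step 4: conclusion.}
Condition on the whole device $z$.
The types remain i.i.d., and each $s_i$ is now a function of $t_i$.
Let $G_i$ be its law, and put $D_i(u)=F(u)-G_i(u)=P(t_i\le u<s_i)$.
Since $d_i\le L$, we have $0\le D_i\le\omega$ and $\int D_i\le L$.
By independence,
\[
\E\int_{t_i}^{s_i}h_i=\int D_i\,p_i,\qquad \E K_i=(n-1)\int D_i\,f .
\]
Note that $\sum_iD_i=n(F-\bar G)$.
Lemma~\ref{lem:identity}, followed by~\eqref{eq:replace} and~\eqref{eq:monotone}, gives
\begin{align*}
\sum_i\E\ell_i&=\sum_i\int D_i\,\bigl(p_i+(n-1)\gamma f\bigr)\\
&\ge n\int(F-\bar G)\bigl(p^{\bar G}-\varepsilon+(n-1)\gamma f\bigr)\ \ge\ \sum_i\int D_i\,(\kappa-\varepsilon).
\end{align*}
Averaging over $z$ proves the first assertion.
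If the pairs $(t_i,s_i)$ are i.i.d., make the same computation without conditioning.
Then $p_i=p^{\bar G}$, so Step~3 is not needed.
\end{proof}

\section{Proofs of Theorem~\ref{thm:fuel} and Corollary~\ref{cor:large}}\label{app:fuel}
\begin{proof}[Proof of Theorem~\ref{thm:fuel}]
(a) The pair $(t_i,s_i)$ is independent of $t_{-i}$.
Against SFTW, any strategy therefore has expected loss $\E\int_{t_i}^{s_i}\kappa\ge c^*\E d_i$.
Its expected saving is at most $c\,\E d_i$.

(b) Suppose that no rival type lies in $(u-L-(n-1)\gamma,\,u]$.
Then every rival arrives either after $u$ or by $u-(n-1)\gamma$, so $h_i(u)=1$ for all strategies.
This event is independent of $(t_i,s_i)$ and has probability at least $c_0$.
Hence $c_0\le c^*$, and SFTW is an equilibrium by (a).
Moreover, \eqref{eq:B} gives $\E\ell_i\ge c_0\E d_i$ for every profile.
Together with Lemma~\ref{lem:key} and~\eqref{eq:dev}, this shows that every equilibrium satisfies
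\[
\max\{c^*-\varepsilon,c_0\}\sum_i\E d_i\le\sum_i\E\ell_i\le c\sum_i\E d_i .
\]
All delays therefore vanish a.s.
For i.i.d.\ pairs, the same argument applies with $c^*$ in place of the maximum.

(c) The function minimised in the definition of $c_0$ is continuous and positive, and it tends to $1$.
So $c_0>0$.
Also $c^*\le1$, since $\kappa\le1+(n-1)\gamma f$ and $\essinf f=0$.

If $c>c^*$, the Lebesgue points $t$ of $\kappa$ with $\kappa(t)<c$ form a set of positive probability.
For each of them, some rational $d\in(0,L]$ satisfies $\phi_i(t,d)>\int_t^{t+d}\kappa$.
A single $d$ thus works on a set of positive probability.
Delaying by $d$ on that set is a profitable deviation.
\end{proof}

We use the following theorem of Daniels~\cite{Daniels}.
If $U_1,\dots,U_k$ are independent and uniform on $[0,1]$, and $0<a<1$, then
\[
P\bigl(\#\{j:U_j\le x\}\le kx/a\ \text{ for all }x\ge0\bigr)=1-a .
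\]
Fix $u$, and let $Z(r)$ be the number of the $n-1$ rival types in $[u-r,u]$.
When the rivals play SFTW, $h_i(u)=1$ exactly when $\gamma Z(r)\le r$ for all $r\ge0$.

Suppose that $f\le\bar f$ on $[u-W,u]$, where $0<(n-1)\gamma\bar f<1$.
Put $V_j=u-t_j$ if $t_j\in[u-W,u]$, and $V_j=\infty$ otherwise.
Then $P(V_j\le r)\le\bar f r$, so we can couple the $V_j$ with independent uniform variables such that $V_j\ge U_j/\bar f$.
Daniels' theorem gives
\begin{equation}\label{eq:daniels}
P\bigl(\gamma Z(r)>r\text{ for some }r\le W\bigr)\le(n-1)\gamma\bar f .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
The assertion for $c>1$ follows from Theorem~\ref{thm:fuel}(c).
Since $\omega\le L\sup f_*/n$, we have $\varepsilon=O(1/n)$.
It remains to prove that $\liminf_n c^*\ge1$.

Put $\bar\rho=\gamma\sup f_*<1$ and fix $W>0$.
If $\gamma Z(r)>r$ for some $r>W$, then the integer $k=Z(r)$ satisfies $k>W/\gamma$ and $Z(k\gamma)\ge k$.
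For fixed $k$, the variable $Z(k\gamma)$ is binomial with mean at most $\bar\rho k$.
Chernoff's bound gives $P(Z(k\gamma)\ge k)\le(\bar\rho e^{1-\bar\rho})^k$.
Applying~\eqref{eq:daniels} with $\bar f$ the supremum of $f$ on $[u-W,u]$, we obtain
\[
\kappa(u)\ge1-\gamma\sup_{\substack{x,x'\ge0\\|x-x'|\le W/n}}|f_*(x)-f_*(x')|-\sum_{k>W/\gamma}(\bar\rho e^{1-\bar\rho})^k
\]
for all $u\ge0$.
Since $\bar\rho e^{1-\bar\rho}<1$, the claim follows on letting $n\to\infty$ and then $W\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}
\begin{proof}
In an asymptotic equilibrium, the deviations to full speed and Lemma~\ref{lem:identity} give
\begin{equation}\label{eq:avg}
\frac\gamma n\sum_i\E K_i\le\frac1n\sum_i\E\ell_i\le c\,\bar d_n+\eta_n .
\end{equation}
Part (a) is empty under complete information, because $c>0$.

\emph{Part (a), private information.}
By~\eqref{eq:daniels} with $W=u$ and $\bar f=1/T$, we have $p^F(u)\ge1-\rho$.
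Thus $\kappa\ge1$ on $[0,T]$.
Only types above $T-L$ can arrive after $T$, so every strategy satisfies
\[
\E\int_{t_i}^{s_i}\kappa\ge\E d_i-L^2/T .
\]
For $c<1$, a deviation from SFTW therefore gains at most $L^2/T\to0$.
Lemma~\ref{lem:key} and~\eqref{eq:avg} give $(1-\varepsilon-c)\bar d_n\le\eta_n+L^2/T$.
Since $\omega\le L/T$, we have $\varepsilon\to0$, and hence $\bar d_n\to0$.

\emph{Part (a), queue information.}
Let $\nu_i$ be the number of types above $t_i$.
Given $\F_i$, these types are independent and uniform on $(t_i,T)$, so
\[
\E[K_i\mid\F_i]=\nu_i\,\frac{\min\{d_i,T-t_i\}}{T-t_i}.
\]
Given $x=1-t_i/T$, the count $\nu_i$ is binomial with parameters $n-1$ and $x$.
If $t_i\le T-L$, then
\[
\bigl|\gamma\E[K_i\mid\F_i]-\rho d_i\bigr|\le\rho L\,\Bigl|\frac{\nu_i}{(n-1)x}-1\Bigr|,
\]
and the right side has mean at most $\rho L/\sqrt{(n-1)x}$ given $x$.
If $t_i>T-L$, the left side is at most $\gamma\nu_i+\rho L$, which has mean at most $2\rho L$ given $x$.
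Integrating over $x$, we find that every strategy satisfies
\begin{equation}\label{eq:en}
|\gamma\E K_i-\rho\,\E d_i|\le e_n:=\frac{2\rho L}{\sqrt{n-1}}+\frac{2\rho L^2}{T}\longrightarrow0 .
\end{equation}
Against SFTW we have $\ell_i\ge\gamma K_i$ by~\eqref{eq:B}.
For $c<\rho$, a deviation from SFTW thus gains at most $e_n$.
By~\eqref{eq:avg} and~\eqref{eq:en}, every asymptotic equilibrium has $(\rho-c)\bar d_n\le\eta_n+e_n\to0$.

\emph{Part (b).}
Suppose that $\bar d_n\to0$ along a subsequence, and take all limits along it.
Choose $0<d\le\min\{L,\gamma/2\}$ with $\phi(d)>\hat c\,d$.
Consider the deviation in which vessel $i$ delays by $d$ on an event $A_i\in\F_i$ and sails at full speed otherwise.
Let $\ell_i'$ be its loss against $s_{-i}$.
Relative to full speed, the original strategy is worth at most $c\,\E d_i$.
Hence
\begin{equation}\label{eq:test}
\frac1n\sum_i\bigl(\phi(d)P(A_i)-\E\ell_i'\bigr)\le c\,\bar d_n+\eta_n\longrightarrow0 .
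\end{equation}
In each regime we choose $A_i$ so as to contradict this.

\emph{Private information.}
Let $A_i$ be the sure event.
Since $t_i$ is uniform and independent of $s_{-i}$,
\[
\E\ell_i'=\frac1T\,\E\int_0^T\bigl[B_i(v+d,s_{-i})-B_i(v,s_{-i})\bigr]dv\le\frac dT\,\E B_i(T+d,s_{-i}).
\]
Let $\Delta$ be the uniform distance between $F$ and the empirical distribution function of the rival types.
At full speed, the rivals on their own would all finish by
\[
\max_{j\ne i}\bigl(t_j+\gamma\,\#\{k\ne i:t_k\ge t_j\}\bigr)\le\max_{v\le T}\bigl(v+\rho(T-v)\bigr)+\rho T\Delta=T+\rho T\Delta .
\]
Delays add at most $L$, so $B_i(T+d,s_{-i})\le T+L+\rho T\Delta$.
The Glivenko--Cantelli theorem gives $\E\Delta\to0$.
Thus $\E\ell_i'\le d+o(1)$ uniformly in $i$.
As $\phi(d)>d$, this contradicts~\eqref{eq:test}.

\emph{Queue and complete information.}
Put
\[
X_i=\#\{j:t_j<t_i\le s_j\},\qquad Y_i=\#\{j:t_i<t_j\le t_i+d\}.
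\]
Each pair counted in $\sum_iX_i$ contributes at least $\frac12$ to $\sum_jK_j$.
So $\frac1n\sum_i\E X_i\to0$ by~\eqref{eq:avg}.

Let $C_i$ be the event that some rival type lies in $(t_i-\gamma/2,t_i)$.
On $C_i\cap\{X_i=0\}$, that rival also arrives in this interval, so $h_i=0$ on $[t_i,t_i+d]$.
Almost surely, at most $X_i+Y_i$ rivals arrive in $[t_i,t_i+d]$.
For any $A_i\subseteq C_i$, formula~\eqref{eq:B} therefore gives
\[
\ell_i'\le(\gamma+d)X_i+\gamma Y_i\one_{A_i}.
\]

Under queue information take $A_i=C_i$.
Its probability does not depend on $i$ and tends to $1-e^{-\rho/2}$.
Applying~\eqref{eq:en} to the deviation gives $\gamma\E[Y_i\one_{A_i}]\le\rho d\,P(A_i)+e_n$.
The left side of~\eqref{eq:test} thus has lower limit at least $(\phi(d)-\rho d)(1-e^{-\rho/2})>0$.

Under complete information take $A_i=C_i\cap\{Y_i=0\}$.
The left side of~\eqref{eq:test} then has lower limit at least $\phi(d)(1-e^{-\rho/2})e^{-\rho d/\gamma}>0$.
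Both cases contradict~\eqref{eq:test}.
\end{proof}

\end{document}
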